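# Moderate deviations for Bayes posteriors under log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of the common law of i.i.d. observations on a countably generated space, for dominated priors under which the log-density is, up to normalisation, a log-concave process. Suppose that the true law is in the Kullback–Leibler support of the prior and that the prior has enough smooth directions. We prove that, almost surely, the posterior centred at its mean satisfies a moderate deviation principle in the τ-topology at every scale. This covers every logistic Gaussian prior with full support in the continuous functions on a compact metric space, and every true law of finite entropy relative to the reference measure. The upper bound needs no smooth directions, but the lower bound can fail without them. On a finite sample space we characterise the priors for which the principle holds at all scales around a given strictly positive law.

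Key words: moderate deviation principle, Bayes posteriors, log-concave measures, Gaussian process priors, Pólya trees, Prékopa–Leindler inequality

## 1 Introduction

The large-sample behaviour of a non-parametric Bayes procedure depends delicately on the prior. Freedman [15] found a prior which charges every weak neighbourhood of the true law and is nevertheless inconsistent. Schwartz [23] proved weak consistency when the true law belongs to the Kullback–Leibler support of the prior. Contraction rates were obtained by Ghosal *et al.* [18] in general, by van der Vaart and van Zanten [24] for Gaussian priors, and by Agapiou *et al.* [2] for $p$-exponential priors.

Finer results are available for fewer priors. Rivoirard and Rousseau [22], Castillo and Rousseau [7] and Castillo and Nickl [6] prove Bernstein–von Mises theorems in density estimation under regularity and no-bias conditions. Large deviations were studied by Ganesh and O'Connell [16, 17] for finite sample spaces and Dirichlet priors; see also Feng [13]. A moderate deviation principle for posteriors was proved by Eichelsbacher and Ganesh [11]. Later work on this scale concerns Dirichlet processes with a large parameter (Feng and Gao [14]) and parametric models with a continuous positive prior density (Ermakov [12]). We know of no such principle for density estimation with an infinite-dimensional Gaussian prior.

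In this paper we extend the theorem of Eichelsbacher and Ganesh to *log-concave* priors. This class contains the Dirichlet process, the usual Pólya trees, and the logistic Gaussian and Besov priors.

Let $(S,\mathcal S)$ be a measurable space and $B(S)$ the space of bounded measurable functions, and write $\nu(f)=\int f\,d\nu$. The sets $M_1(S)$ of probability measures and $M(S)$ of finite signed measures carry the σ-algebra generated by the maps $\nu\mapsto\nu(f)$. Throughout, $\mathcal V\subset B(S)$ is a linear space which contains the constants and separates the points of $M(S)$. The maps $\nu\mapsto\nu(f)$, $f\in\mathcal V$, generate a topology $\tau_{\mathcal V}$. For $\mathcal V=B(S)$ we call it the τ-topology; it is at least as fine as the topology of setwise convergence used in [11].

A *scale* is a positive sequence $(b_n)$ such that

$$\varepsilon_n:=\frac{b_n}{n}\to0,\qquad s_n:=\frac{b_n^2}{n}\to\infty. \tag{1}$$

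Given $\mu\in M_1(S)$, put

$$I(\eta)=\begin{cases}\frac12\int\left(\frac{d\eta}{d\mu}\right)^2d\mu,&\text{if }\eta\ll\mu\text{ and }\eta(S)=0,\\ +\infty,&\text{otherwise.}\end{cases}\tag{2}$$

Random elements $\zeta_n$ of $M(S)$ satisfy the *moderate deviation principle* (MDP) if, for every measurable $\Gamma$,

$$-\inf_{\Gamma^\circ}I\le\liminf_{n\to\infty}\frac1{s_n}\log\mathbb P(\zeta_n\in\Gamma)\le\limsup_{n\to\infty}\frac1{s_n}\log\mathbb P(\zeta_n\in\Gamma)\le-\inf_{\bar\Gamma}I.\tag{3}$$

Let $\pi$ be a prior on $M_1(S)$ and let $x\in S^{\mathbb N}$ have empirical measures $\mu_n$. Let $\nu_n$ be drawn from the posterior given $x_1,\dots,x_n$, and let $\bar\nu_n=\mathbb E\nu_n$ be the Bayes estimate. The symbols $\mathbb P$ and $\mathbb E$ refer to this draw, with the data held fixed. We write $H(\cdot|\cdot)$ for relative entropy and $\|\cdot\|_1$ for the total variation norm.

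Eichelsbacher and Ganesh prove the MDP for $(\nu_n-\mu)/\varepsilon_n$, assuming that $\mu_n(A)-\mu(A)=o(\varepsilon_n)$ for every $A\in\mathcal S$. For finite $S$ they require a prior density bounded away from zero and infinity near $\mu$. For general $S$ they require this of all finite projections of the prior, and also that projection commutes with Bayesian updating. Apart from some degenerate types, the last property characterises the Dirichlet process (Doksum [10]). Moreover, if points are measurable, the assumption on the data forces $\mu$ to be discrete, as one sees by taking $A=\{x_1,x_2,\dots\}$.

For finite $S$, Theorem 1 replaces the density condition by one that is necessary and sufficient for the MDP at all scales.

Our main results, Theorems 2 and 3, concern $(\nu_n-\bar\nu_n)/\varepsilon_n$ for log-concave priors on general spaces. If $\bar\nu_n$ converges to $\mu$ on the test functions and their squares, the upper bound in (3) holds at every scale. We give an exact criterion for the lower bound, and an exact criterion for replacing the centre $\bar\nu_n$ by $\mu$. For dominated priors we then give sufficient conditions on the prior under which the MDP holds for almost every sample. Theorem 4 strengthens the topology to uniform convergence over suitable classes of functions.

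For example, let $W$ be any Gaussian process with full support in $C[0,1]$, and let the prior be the law of the density $e^W/\int e^W$. Suppose the true density $q$ satisfies $\int q\log q<\infty$. Then, almost surely, $(\nu_n-\bar\nu_n)/\varepsilon_n$ satisfies the MDP at every scale, both in the τ-topology and in the supremum norm for distribution functions. No further smoothness is required of $W$, of $q$ or of the test functions, and $\varepsilon_n$ may be far below the contraction rate.

The proof rests on the concavity of $h\mapsto\log\mathbb E[\nu_n(e^h)^{-n}]$. The use of exponential tilting to compute posterior Laplace transforms comes from [22, 7]. The derivation of concentration from the Prékopa–Leindler inequality follows Maurey [20] and Bobkov and Ledoux [3]. Brunel [5] uses log-concavity to prove Bernstein–von Mises theorems in finite dimensions.

## 2 The finite case

Let $S$ be finite with at least two points, and let $\mu(z)>0$ for all $z\in S$. On $V=\{v\in M(S):v(S)=0\}$ put $|v|^2=\sum_zv(z)^2/\mu(z)$, and write $B(\cdot,r)$ for open balls in this norm.

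**Definition:** The prior $\pi$ is *balanced at* $\mu$ if $\mu\in\operatorname{supp}\pi$ and

$$\liminf_{r\downarrow0}\frac{\pi(B(\mu+rv,\delta r))}{\pi(B(\mu,r))}>0\qquad\text{for all }v\in V,\ \delta>0.\tag{4}$$

The condition of [11] implies (4). So does a density comparable near $\mu$ to $|\nu-\mu|^a$ with $a>1-|S|$. By the Lebesgue differentiation theorem, an arbitrary prior is balanced at Lebesgue-almost every point where its absolutely continuous part has positive density.

**Theorem 1** *If $\pi$ is balanced at $\mu$, then $(\nu_n-\mu)/\varepsilon_n$ satisfies the MDP for every scale and every $x$ with $|\mu_n-\mu|=o(\varepsilon_n)$. Conversely, suppose that for one sequence $x$ with $|\mu_n-\mu|=O(n^{-1/2})$ the posteriors are defined and this MDP holds at every scale. Then $\pi$ is balanced at $\mu$.*

**Proof:** Put $\phi(r)=\pi(B(\mu,r))$. In both directions $\phi>0$, since the MDP forces $\mu\in\operatorname{supp}\pi$. By Bayes' formula, the law of $(\nu_n-\mu)/\varepsilon_n$ is $Q_n/Q_n(V)$, where

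$$Q_n(\Gamma)=\frac1{\phi(\varepsilon_n)}\int_{\mu+\varepsilon_n\Gamma}e^{-nH(\mu_n|\nu)}\,\pi(d\nu),\qquad\Gamma\subset V.$$

A Taylor expansion gives, uniformly for $v$ in bounded sets,

$$nH(\mu_n|\mu+\varepsilon_nv)=s_n\left(\tfrac12|v|^2+o(1)\right).\tag{5}$$

By Pinsker's inequality there is $c>0$ such that the left side is at least $cs_n|v|^2$ whenever $|v|\ge1$ and $n$ is large.

Assume (4). The case $v=0$, $\delta=1/2$ gives $D<\infty$ with $\phi(2r)\le D\phi(r)$ for all $r>0$. Hence the ratio in (4) is also bounded above. By (5), both the upper and the lower limit of $s_n^{-1}\log Q_n(B(v,\delta))$ tend to $-|v|^2/2$ as $\delta\downarrow0$. Furthermore, for each integer $J\ge0$ and large $n$,

$$Q_n(|v|\ge2^J)\le\sum_{j\ge J}D^{j+1}e^{-cs_n4^j}\le e^{-cs_n4^J/2}.$$

These local estimates and exponential tightness give the bounds (3) for $Q_n$ on $V$. In particular $\log Q_n(V)=o(s_n)$. Since $V$ is closed in $M(S)$, the MDP follows.

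Now suppose that, for some $v$ and $\delta$, the ratio in (4) takes values $\rho_k\to0$ along $r_k\downarrow0$. Choose $a_k\to\infty$ so slowly that $a_k^{-1}\log\rho_k\to-\infty$. After passing to a subsequence, $n_k=\lceil a_k/r_k^2\rceil$ is strictly increasing. Set $b_{n_k}=n_kr_k$, and $b_n=n^{3/4}$ for all other $n$. This is a scale, and $s_{n_k}\sim a_k$.

By (5), $Q_n(V)\ge Q_n(B(0,1))\ge e^{-s_n}$ for large $n$. On the other hand $Q_{n_k}(B(v,\delta))\le\rho_k$. The lower bound in (3) therefore fails at $v$. ∎

## 3 The general case

Let $\lambda\ne0$ be a σ-finite measure on $S$. Let $\Theta$ be a vector space of real functions on $S$, with a σ-algebra for which $(w,z)\mapsto w(z)$ is measurable. A probability measure $\kappa$ on $\Theta$ is log-concave if

$$\kappa(C)\ge\kappa(A)^{1-t}\kappa(A')^t\tag{6}$$

for $0<t<1$ and all measurable sets with $C\supset(1-t)A+tA'$. By Borell [4], this holds for Gaussian measures on separable Banach spaces and for countable products of log-concave densities.

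Suppose that $Z(w)=\int e^w\,d\lambda$ is finite $\kappa$-almost surely. We call the law of $\nu_w=e^w\lambda/Z(w)$ a *basic log-concave prior*. Its posterior is the law of $\nu_w$ under the probability measure proportional to

$$e^{w(x_1)+\dots+w(x_n)}Z(w)^{-n}\,\kappa(dw),\tag{7}$$

whenever (7) has finite mass.

**Definition:** A prior is *log-concave* if, for every $n$ and almost every sample $x_1,\dots,x_n$ under its marginal law, the posterior has the following property. For all $f_1,\dots,f_k\in B(S)$, the law of $(\nu_n(f_j))_{j\le k}$ is a weak limit of the corresponding laws for posteriors (7) of basic log-concave priors. We regard the posterior as undefined at the remaining samples.

Basic log-concave priors are log-concave. The limit serves to include Dirichlet processes and Pólya trees.

A set of functions is *total* if, together with the constants, it spans a dense subspace of $L^2(\mu)$. Put

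$$\eta_n=\frac{\nu_n-\bar\nu_n}{\varepsilon_n},\qquad\Lambda_n(h)=\log\mathbb E\big[\nu_n(e^h)^{-n}\big]+n\bar\nu_n(h),\quad h\in B(S).\tag{8}$$

**Theorem 2** *Let $\pi$ be log-concave, and let $x\in S^{\mathbb N}$ be such that the posteriors are defined. Suppose that $\bar\nu_n(f)\to\mu(f)$ and $\bar\nu_n(f^2)\to\mu(f^2)$ for all $f\in\mathcal V$. Then the following hold in the topology $\tau_{\mathcal V}$, for every scale.*

1. *The sequence $(\eta_n)$ satisfies the upper bound in (3).*
2. *It satisfies the MDP if and only if*
$$\mathcal H=\{h\in\mathcal V:\Lambda_n(t\varepsilon_nh)=o(s_n)\text{ for every }t\in\mathbb R\}$$
*is total. The set $\mathcal H$ contains every $h\in\mathcal V$ with $\Lambda_n(h)+\Lambda_n(-h)=o(b_n)$.*
3. *For any $c_n\in M_1(S)$, for example $c_n=\mu$, the sequence $(\nu_n-c_n)/\varepsilon_n$ satisfies the MDP if and only if $\mathcal H$ is total and $(\bar\nu_n-c_n)(f)=o(\varepsilon_n)$ for all $f\in\mathcal V$.*

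The proof uses two lemmas, given at the end of this section. Lemma 1 shows that $\Lambda_n$ is concave and non-positive. Lemma 2 reduces the MDP to the convergence of

$$L_n(f)=\frac1{s_n}\log\mathbb E\,e^{s_n\eta_n(f)}$$

to $\frac12\operatorname{Var}f$, where $\operatorname{Var}$ denotes variance under $\mu$.

**Proof of Theorem 2:** Let $\|g\|_\infty<1$. Apply $\Lambda_n(h)\le0$ to $h=\log(1-g)$ and use $e^y\le(1-y)^{-1}$ for $y<1$. This gives

$$\log\mathbb E\,e^{n(\nu_n-\bar\nu_n)(g)}\le n\bar\nu_n\big(-g-\log(1-g)\big)\le\frac{n\,\bar\nu_n(g^2)}{2(1-\|g\|_\infty)}.\tag{9}$$

If $f\in\mathcal V$ and $f_n\to f$ uniformly, then (9) with $g=\varepsilon_n(f_n-\mu(f))$ yields

$$\limsup_{n\to\infty}L_n(f_n)\le\tfrac12\operatorname{Var}f.\tag{10}$$

Statement 1 follows from Lemma 2.

The function $\Lambda_n$ is concave, non-positive and zero on constants. Hence $\mathcal H$ is a linear space containing the constants. For $|t|\varepsilon_n\le1$, concavity also gives

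$$0\ge\Lambda_n(t\varepsilon_nh)\ge|t|\varepsilon_n\big(\Lambda_n(h)+\Lambda_n(-h)\big).$$

Since $\varepsilon_nb_n=s_n$, this proves the last assertion of statement 2.

Next we relate $\Lambda_n$ to $L_n$. Let $h\in\mathcal V$ with $\mu(h)=0$, and put

$$g_n=\frac1{\varepsilon_n}\left(1-\frac{e^{-\varepsilon_nh}}{\bar\nu_n(e^{-\varepsilon_nh})}\right),\qquad Y_n=\varepsilon_n\nu_n(g_n).$$

Then $g_n=h-\bar\nu_n(h)+O(\varepsilon_n)\to h$ uniformly, and $\bar\nu_n(g_n)=0$. Thus $nY_n=s_n\eta_n(g_n)$, and $|Y_n|\le C\varepsilon_n$ for a constant $C$. By (8),

$$\begin{aligned}\log\mathbb E(1-Y_n)^{-n}&=\Lambda_n(-\varepsilon_nh)+n\varepsilon_n\bar\nu_n(h)+n\log\bar\nu_n(e^{-\varepsilon_nh})\\&=\Lambda_n(-\varepsilon_nh)+s_n\left(\tfrac12\operatorname{Var}h+o(1)\right).\end{aligned}\tag{11}$$

For $|y|\le1/2$ we have $y\le-\log(1-y)\le y+y^2$. Hence, with $g_n^\pm=(1\pm C\varepsilon_n)g_n$ and $n$ large,

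$$L_n(g_n)\le\frac1{s_n}\log\mathbb E(1-Y_n)^{-n}\le\max_\pm L_n(g_n^\pm)+\frac{\log2}{s_n}.\tag{12}$$

Suppose that $\mathcal H$ is total. Fix $f\in\mathcal V$ and $0<t<1$, and take $h\in\mathcal H$ above. By Hölder's inequality $L_n$ is convex, so

$$L_n(g_n^\pm)\le tL_n(f)+(1-t)L_n\!\left(\frac{g_n^\pm-tf}{1-t}\right).$$

Together with (10), (11) and (12), this gives

$$\tfrac12\operatorname{Var}h\le t\liminf_{n\to\infty}L_n(f)+\frac{\operatorname{Var}(h-tf)}{2(1-t)}.$$

Let $h\to t(f-\mu(f))$ in $L^2(\mu)$, and then let $t\uparrow1$. We obtain $\liminf L_n(f)\ge\frac12\operatorname{Var}f$. By (10) and Lemma 2, the MDP holds.

Conversely, assume the MDP, and let $h\in\mathcal V$ with $\mu(h)=0$. The lower bound in Varadhan's lemma, applied to $\eta_n(h)$, gives $\liminf L_n(th)\ge\frac12t^2\operatorname{Var}h$. For $0<t<1$,

$$L_n(th)\le tL_n(g_n)+(1-t)L_n\!\left(\frac{t(h-g_n)}{1-t}\right).$$

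By (10) the last term has upper limit at most zero. Letting $t\uparrow1$ gives $\liminf L_n(g_n)\ge\frac12\operatorname{Var}h$. Now (11), (12) and $\Lambda_n\le0$ give $\Lambda_n(-\varepsilon_nh)=o(s_n)$. Hence $\mathcal H=\mathcal V$, which is total because it separates $M(S)$. This proves statement 2.

Finally, suppose that $(\nu_n-c_n)/\varepsilon_n$ satisfies the MDP. By its upper bound and statement 1, both $(\nu_n-c_n)(f)/\varepsilon_n$ and $\eta_n(f)$ tend to zero in probability. So $(\bar\nu_n-c_n)(f)=o(\varepsilon_n)$ for every $f\in\mathcal V$. Under this condition the two MDPs are equivalent by Lemma 2, which proves statement 3. ∎

We now give conditions on the prior under which Theorem 2 yields the MDP for almost every sample. For $h\in B(S)$ define the tilt $T_h\nu=e^h\nu/\nu(e^h)$.

**Definition:** A function $h\in B(S)$ is a *smooth direction* of $\pi$ if the measures $\pi\circ T_{\pm h}^{-1}$ have densities $R_{\pm h}$ with respect to $\pi$, and $R_hR_{-h}\ge e^{-c}$ holds $\pi$-almost surely for some $c<\infty$.

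For $0<\gamma\le1/2$, it is a *$\gamma$-direction at* $\mu$ if, for some $C$, both signs and all large $n$,

$$\pi\big\{\nu:\ \mu\ll\nu,\ \ \mu(\ell_\nu)\le n^{-\gamma},\ \ \mu(\ell_\nu^2)\le n^{-\gamma}\big\}\ge e^{-Cn^{1-\gamma}},\qquad\ell_\nu=\log\frac{d\mu}{dT_{\pm h}\nu}.\tag{13}$$

Condition (13) is the prior mass condition of [18] for the tilted prior, at the rate $n^{-\gamma/2}$. It involves no quasi-invariance.

A prior is *dominated* if almost every $\nu$ has a density $p_\nu$ with respect to a fixed σ-finite measure $\lambda$.

**Theorem 3** *Let $\mathcal S$ be countably generated and let $\pi$ be log-concave and dominated. Let the observations $X_1,X_2,\dots$ be i.i.d. with law $\mu$, where $\pi\{\nu:H(\mu|\nu)<r\}>0$ for all $r>0$. Then, almost surely, the hypotheses of Theorem 2 hold with $\mathcal V=B(S)$. Moreover:*

1. *If the smooth directions are total, then almost surely $(\eta_n)$ satisfies the MDP in the τ-topology at all scales simultaneously.*
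2. *If, for some $\gamma$, the $\gamma$-directions are total, the same holds at all scales with $b_n/n^{1-\gamma}\to\infty$. For $\gamma=1/2$ these are all scales.*
3. *For each smooth direction $h$, almost surely $(\bar\nu_n-\mu_n)(h)=o(n^{-1/2})$.*

By statement 3, in a smooth direction the condition for centring at $\mu$ is exactly $(\mu_n-\mu)(h)=o(b_n/n)$, as in [11].

**Proof:** Choose $p_\nu(z)$ jointly measurable, and let $q=d\mu/d\lambda$. For $h\in B(S)$,

$$D_n(h)=\int\prod_{i=1}^n\frac{e^{h(X_i)}p_\nu(X_i)}{\nu(e^h)\,q(X_i)}\,\pi(d\nu)$$

is a non-negative supermartingale with mean at most one. Hence it is almost surely bounded in $n$. As in [23], Jensen's inequality and the strong law give

$$\liminf_{n\to\infty}\frac1n\log\int_{\{H(\mu|\nu)<r\}}\prod_{i=1}^n\frac{p_\nu(X_i)}{q(X_i)}\,\pi(d\nu)\ge-r\quad\text{almost surely}.\tag{14}$$

Thus $\log D_n(0)=o(n)$. Also $\mu^{\otimes n}$ is absolutely continuous with respect to the marginal law of the sample. So the posterior is almost surely defined and given by Bayes' formula, and

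$$\log D_n(h)-\log D_n(0)=\Lambda_n(h)+n(\mu_n-\bar\nu_n)(h).\tag{15}$$

Let $d(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ be the squared Hellinger distance. Take refining finite partitions which generate $\mathcal S$, and let $d_m$ be the Hellinger distance between restrictions to the $m$-th partition. Then $d_m\uparrow d$. Apply Lemma 1 to $\{d_m(\cdot,\mu)<\delta\}$ and $\{d_m(\cdot,\mu)>2\delta\}$, and let $m\to\infty$. This gives

$$\mathbb P(d(\nu_n,\mu)<\delta)\,\mathbb P(d(\nu_n,\mu)>2\delta)\le e^{-n\delta^2}.$$

Since $d(\nu,\mu)^2\le H(\mu|\nu)$, (14) with $r=\delta^2/3$ shows that the first factor is eventually at least $e^{-n\delta^2/2}$. Hence $\mathbb E\|\nu_n-\mu\|_1\le2\,\mathbb E\,d(\nu_n,\mu)\to0$ almost surely, and the hypotheses of Theorem 2 hold.

Let $h$ be a smooth direction. The measures $\pi\circ T_{kh}^{-1}$, $k\in\mathbb Z$, are equivalent to $\pi$, and their densities satisfy

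$$R_{(k\pm1)h}=R_{kh}\cdot(R_{\pm h}\circ T_{-kh}).$$

The second differences of $k\mapsto\log R_{kh}$ are therefore at least $-c$, so $R_{kh}R_{-kh}\ge e^{-ck^2}$.

Almost surely $D_n(kh)=D_n(0)\,\mathbb E R_{kh}(\nu_n)$. Indeed, once the denominators $q(X_i)$ are removed, both sides are densities of $\int(T_{kh}\nu)^{\otimes n}\pi(d\nu)$. By (15), the Cauchy–Schwarz inequality and $\Lambda_n\le0$,

$$\Lambda_n(kh)\ge\Lambda_n(kh)+\Lambda_n(-kh)\ge-ck^2,\qquad k\in\mathbb Z.\tag{16}$$

Taking $k=1$ shows that, almost surely, $h\in\mathcal H$ at every scale. Since $L^2(\mu)$ is separable, every total set has a countable total subset. Statement 1 follows from Theorem 2.

Let $h$ be a $\gamma$-direction and fix a sign. For $N=2^j$, let $\xi$ be the average of $\ell_\nu$ under $\pi$ conditioned on the set in (13), taken at $n=N$. Then $\mu(\xi)$ and $\mu(\xi^2)$ are at most $N^{-\gamma}$, and Jensen's inequality gives

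$$\log D_n(\pm h)\ge-CN^{1-\gamma}-\sum_{i\le n}\xi(X_i).$$

By Kolmogorov's inequality, the probability that the sum exceeds $2N^{1-\gamma}$ for some $n\le N$ is at most $N^{\gamma-1}$. This is summable in $j$. So, almost surely, $\log D_n(\pm h)\ge-C'n^{1-\gamma}$ for large $n$. As $D_n(0)$ is bounded, (15) gives $\Lambda_n(h)+\Lambda_n(-h)=O(n^{1-\gamma})$. Statement 2 follows as before.

For statement 3, the non-negative supermartingale $\sum_{k\in\mathbb Z}D_n(kh)/(1+k^2)$ is almost surely bounded. Hence (15) and (16) give, uniformly in $k$,

$$kn(\mu_n-\bar\nu_n)(h)\le ck^2+\log(1+k^2)+o(n).$$

Taking $k=\pm\lceil\delta\sqrt n\rceil$ yields $\limsup\sqrt n\,|(\mu_n-\bar\nu_n)(h)|\le c\delta$ for every $\delta>0$. ∎

The next result is a posterior analogue of Wu's criterion [25] for empirical processes. Write $\|\eta\|_{\mathcal F}=\sup_{f\in\mathcal F}|\eta(f)|$.

**Theorem 4** *In the setting of Theorem 2, suppose that $(\eta_n)$ satisfies the MDP. Let $\mathcal F\subset\mathcal V$ be countable, uniformly bounded by one and totally bounded in $L^2(\mu)$. Assume that*

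$$\sup_{f,g\in\mathcal F}\big|(\nu_n-\mu)\big((f-g)^2\big)\big|\to0\quad\text{in probability};\tag{17}$$

*this is automatic in the setting of Theorem 3. Then the MDP holds in the topology generated by $\tau_{\mathcal V}$ and $\|\cdot\|_{\mathcal F}$ if and only if $\|\eta_n\|_{\mathcal F}\to0$ in probability.*

*The last condition and total boundedness always hold if $S$ is a Borel subset of $\mathbb R^m$ and $\mathcal F$ consists of the indicators of the orthants $(-\infty,t]$, $t\in\mathbb Q^m$.*

**Proof:** Necessity holds because $I\ge\delta^2/2$ on the closed set $\{\|\eta\|_{\mathcal F}\ge\delta\}$.

For sufficiency fix $\delta,\sigma>0$. Choose a finite $\mathcal F_0\subset\mathcal F$ and, for each $f\in\mathcal F$, a function $f_0\in\mathcal F_0$ within $\sigma$ of $f$ in $L^2(\mu)$. Put $\mathcal G=\{f-f_0:f\in\mathcal F\}$ and

$$A=\Big\{\nu:\|\nu-\bar\nu_n\|_{\mathcal G}<\tfrac12\delta\varepsilon_n,\ \sup_{g\in\mathcal G}\nu(g^2)<4\sigma^2\Big\},\qquad A'=\{\nu:\|\nu-\bar\nu_n\|_{\mathcal G}>\delta\varepsilon_n\}.$$

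By assumption $\mathbb P(\nu_n\in A)\to1$. The identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ gives

$$|\nu'(g)-\nu(g)|\le4\sigma\,d(\nu,\nu')+2d(\nu,\nu')^2,\qquad\nu\in A,\ g\in\mathcal G.$$

So, for large $n$, the sets $A$ and $A'$ are at Hellinger distance at least $\delta\varepsilon_n/(10\sigma)$. The same holds with $\mathcal G$ replaced by any finite subclass. Applying Lemma 1 along finite subclasses increasing to $\mathcal G$, we obtain for large $n$

$$\mathbb P(\|\eta_n\|_{\mathcal G}>\delta)\le2\exp\left(-\frac{\delta^2s_n}{100\sigma^2}\right).\tag{18}$$

Let $K_a=\{I\le a\}$. Given $a$ and $\delta$, choose $\sigma$ with $\delta^2>100\sigma^2a$. Then $\|\eta'\|_{\mathcal G}\le\sigma\sqrt{2a}\le\delta$ for $\eta'\in K_a$. Hence

$$\|\eta-\eta'\|_{\mathcal F}\le\|\eta-\eta'\|_{\mathcal F_0}+2\delta\qquad\text{if }\|\eta\|_{\mathcal G}\le\delta,\ \eta'\in K_a.\tag{19}$$

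Thus the two topologies agree on $K_a$, which is compact in both. By (18) and (19), the lower bound at each point of $K_a$ carries over to the finer topology.

Suppose that the closure of $\Gamma$ in the finer topology misses $K_a$. By compactness, $\Gamma$ misses $K_a+\{\|\cdot\|_{\mathcal E\cup\mathcal F}<3\delta\}$ for some $\delta>0$ and some finite $\mathcal E\subset\mathcal V$. The set $G=K_a+\{\|\cdot\|_{\mathcal E\cup\mathcal F_0}<\delta\}$ is measurable and $\tau_{\mathcal V}$-open. By (19), $\Gamma\subset G^c\cup\{\|\cdot\|_{\mathcal G}>\delta\}$. The $\tau_{\mathcal V}$ upper bound and (18) give $\limsup s_n^{-1}\log\mathbb P(\eta_n\in\Gamma)\le-a$, as required.

For orthants we use chaining. Cut each axis at the quantiles of order $i2^{-j}$ of the corresponding marginal of $\bar\nu_n$, using closed half-lines from inside and open ones from outside. This gives at most $2^{jm}$ brackets $(O_j^-,O_j^+)$ with $\bar\nu_n(O_j^+\setminus O_j^-)\le m2^{-j}$, such that each orthant $O$ satisfies $O_j^-\subset O\subset O_j^+$ for one of them. Here $O_0^-=\emptyset$. The same construction for $\mu$ gives total boundedness.

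For $N$ functions with $|g|\le1$ and $\bar\nu_n(g^2)\le v$, inequality (9) implies

$$\mathbb E\max_g|(\nu_n-\bar\nu_n)(g)|\le\frac{\log(2N)}{nt}+tv,\qquad0<t\le\tfrac12.$$

Let $J=\lfloor\log_2n\rfloor$. For $1\le j\le J$ apply this to the functions $1_{O_j^-}-1_{O_{j-1}^-}$, with $N\le4^{jm}$, $v=3m2^{-j}$ and $t=2^{j/2-1}n^{-1/2}$. The bound is at most $C_m\,j2^{-j/2}n^{-1/2}$. The remainder satisfies

$$|(\nu_n-\bar\nu_n)(O\setminus O_J^-)|\le|(\nu_n-\bar\nu_n)(O_J^+\setminus O_J^-)|+m2^{-J},$$

and is bounded in the same way. Summing gives $\mathbb E\|\nu_n-\bar\nu_n\|_{\mathcal F}=O(n^{-1/2})=o(\varepsilon_n)$. ∎

It remains to prove the two lemmas. An *open cylinder* is a set of the form $\{\nu:(\nu(f_1),\dots,\nu(f_k))\in O\}$ with $f_j\in B(S)$ and $O\subset\mathbb R^k$ open.

**Lemma 1** *Let $\pi$ be log-concave. Then $\Lambda_n$ is concave and non-positive on $B(S)$. If $A,A'\subset M_1(S)$ are open cylinders at Hellinger distance at least $r$, then*
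$$\mathbb P(\nu_n\in A)\,\mathbb P(\nu_n\in A')\le e^{-nr^2}.$$

**Proof:** Suppose that measurable functions $F,F_0,F_1\ge0$ on $\Theta$ satisfy $F((1-t)w+tw')\ge F_0(w)^{1-t}F_1(w')^t$ for all $w,w'$. Then

$$\int F\,d\kappa\ge\Big(\int F_0\,d\kappa\Big)^{1-t}\Big(\int F_1\,d\kappa\Big)^t.\tag{20}$$

For Lebesgue measure on $\mathbb R$ this is the Prékopa–Leindler inequality [21]. By (6), that case applies to $u\mapsto e^u\kappa(F>e^u)$ and its analogues for $F_0$ and $F_1$, which gives (20).

First let $\pi$ be basic. On the convex set $\{Z<\infty\}$ put

$$U_h(w)=e^{w(x_1)+\dots+w(x_n)}\Big(\int e^{w+h}d\lambda\Big)^{-n},$$

and put $U_h=0$ elsewhere. By Hölder's inequality, $U_h(w)$ is log-concave jointly in $(w,h)$. By (20),

$$h\mapsto\mathbb E\big[\nu_n(e^h)^{-n}\big]=\int U_h\,d\kappa\Big/\int U_0\,d\kappa$$

is log-concave. Next,

$$\frac{Z((w+w')/2)}{\sqrt{Z(w)Z(w')}}=1-\tfrac12d(\nu_w,\nu_{w'})^2\le e^{-d(\nu_w,\nu_{w'})^2/2}.$$

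So (20) applies with $t=1/2$, $F=e^{-nr^2/2}U_0$, $F_0=U_01_{\{\nu_w\in A\}}$ and $F_1=U_01_{\{\nu_w\in A'\}}$. This gives the product bound.

Both conclusions pass to the weak limits in the definition of a log-concave prior. For the first, $\nu(e^h)$ ranges over a compact subset of $(0,\infty)$. For the second, use the portmanteau theorem for open sets.

Finally, the concave function $t\mapsto\Lambda_n(th)$ has value and derivative zero at $t=0$. Hence $\Lambda_n\le0$. ∎

The second lemma is the standard projective limit argument; compare [1] and [9, Section 4.6].

**Lemma 2** *The function $I$ has compact level sets in $\tau_{\mathcal V}$. Let $\zeta_n$ be random elements of $M(S)$, and consider the quantities $s_n^{-1}\log\mathbb E\,e^{s_n\zeta_n(f)}$. If their upper limit is at most $\frac12\operatorname{Var}f$ for each $f\in\mathcal V$, the upper bound in (3) holds. If they converge to $\frac12\operatorname{Var}f$ for each $f\in\mathcal V$, the MDP holds. The MDP is unaffected by adding a non-random sequence which tends to zero in $\tau_{\mathcal V}$.*

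**Proof:** The level set $K_a$ is the continuous image, under $g\mapsto g\mu$, of a weakly compact subset of $L^2(\mu)$.

For $f_1,\dots,f_k\in\mathcal V$, orthogonal projection in $L^2(\mu)$ shows that the convex conjugate of $u\mapsto\frac12\operatorname{Var}(\sum u_jf_j)$ is

$$J(y)=\min\{I(\eta):\eta(f_j)=y_j,\ j\le k\},\qquad\min\emptyset=\infty.$$

Under the first hypothesis, $(\zeta_n(f_j))_{j\le k}$ is exponentially tight and satisfies the upper bound with rate $J$, by Chebyshev's inequality [9, Theorem 4.5.3]. Under the second it also satisfies the lower bound, by the Gärtner–Ellis theorem [9, Theorem 2.3.6].

Open cylinders built from $\mathcal V$ form a base of $\tau_{\mathcal V}$, so the finite-dimensional lower bounds give the lower bound in (3). If $\bar\Gamma$ misses $K_a$, compactness provides such a cylinder which contains $K_a$ and misses $\Gamma$. The finite-dimensional upper bound for its complement gives the upper bound in (3).

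Thus the MDP is equivalent to its finite-dimensional versions, and these are unaffected by a shift tending to zero. ∎

## 4 Examples

**Gaussian and Besov priors.** Let $S$ be a compact metric space and $\lambda\in M_1(S)$. Let $W$ be one of the following:

- a Gaussian random element of $C(S)$ with full support;
- an almost surely uniformly convergent series $\sum_j\xi_je_j$, where the $e_j\in C(S)$ have dense linear span and the $\xi_j$ are independent with densities proportional to $\exp(-|u/\sigma_j|^p)$, $\sigma_j>0$, $1\le p\le2$.

**Corollary 1** *Let $\pi$ be the law of $e^W\lambda/Z(W)$, and let the observations be i.i.d. with law $\mu$, where $H(\mu|\lambda)<\infty$. Then, almost surely, $(\eta_n)$ satisfies the MDP in the τ-topology at every scale. If $S\subset\mathbb R^m$, it also holds in the supremum norm for distribution functions.*

**Proof:** In both cases the law of $W$ is log-concave and has full support in $C(S)$. The function

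$$w\mapsto H(\mu|\nu_w)=H(\mu|\lambda)-\mu(w)+\log Z(w)$$

is continuous on $C(S)$. Its infimum is zero by the Donsker–Varadhan formula. So $\mu$ is in the Kullback–Leibler support.

In the Gaussian case, let $h$ belong to the Cameron–Martin space, which is dense in $C(S)$. The densities of the shifts by $h$ and $-h$ have product $e^{-\|h\|^2}$, in the Cameron–Martin norm. In the series case take $h=\sigma_je_j$ and shift $\xi_j$. The product of the two densities is bounded below, because $|u+1|^p+|u-1|^p-2|u|^p$ is bounded.

Since $\nu_{w+h}=T_h\nu_w$, the variables $R_{\pm h}(\nu_W)$ are the conditional expectations of these densities given $\nu_W$. The conditional Cauchy–Schwarz inequality preserves the lower bound on the product. So the smooth directions are total, and Theorems 3 and 4 apply. ∎

**Dirichlet processes.** Let $\pi$ be the Dirichlet process with parameter $\alpha$, of mass $a\in(0,\infty)$, on any measurable space. The posterior is Dirichlet with parameter $\alpha+n\mu_n=(n+a)\bar\nu_n$.

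To see that $\pi$ is log-concave, take a finite partition $P$ and let $\lambda$ put unit mass at one point of each cell. Let $w=\log G_A$ on the cell $A$, where the $G_A$ are independent gamma variables of shapes $\alpha(A)+\delta$. Each $\log G_A$ has a log-concave density. Under (7), $(\nu_w(A))_{A\in P}$ is Dirichlet with parameters $\alpha(A)+\delta+n\mu_n(A)$. Let $\delta\downarrow0$, and then refine $P$ so that the given functions $f_j$ are nearly constant on each cell. This gives the required approximation for every sample.

The identity of Cifarelli and Regazzoni [8] states that

$$\mathbb E\big[\nu_n(e^h)^{-(n+a)}\big]=e^{-(n+a)\bar\nu_n(h)}.$$

It implies $\Lambda_n(h)\ge-2a\|h\|_\infty$. Also $\|\bar\nu_n-\mu_n\|_1\le2a/n$.

Suppose that $\mu_n$ converges to $\mu$ on $\mathcal V$ and on the squares of its elements. By Theorem 2, $(\nu_n-\mu)/\varepsilon_n$ satisfies the MDP if and only if $(\mu_n-\mu)(f)=o(\varepsilon_n)$ for all $f\in\mathcal V$. Taking the simple functions for $\mathcal V$ recovers [11, Theorem 2] for Dirichlet priors, without its regularity assumption.

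**Pólya trees.** Let $S=\{0,1\}^{\mathbb N}$, and let $p_e$ be the mass of the cylinder $A_e$ given by a finite word $e$. Under a Pólya tree prior the ratios $p_{e0}/p_e$ are independent $\mathrm{Beta}(\alpha_{e0},\alpha_{e1})$ variables. The posterior is the Pólya tree with parameters $\alpha_e+n\mu_n(A_e)$.

**Corollary 2** *Suppose $0<\alpha_e\le\alpha_{e0}+\alpha_{e1}$ for every non-empty word $e$. For every $x$ with $\mu_n\to\mu$ weakly, $(\eta_n)$ satisfies the MDP with $\mathcal V=C(S)$ at every scale. If the prior is dominated and the data are i.i.d. from a law $\mu$ in its Kullback–Leibler support, the MDP holds almost surely in the τ-topology at every scale.*

The usual choice $\alpha_e=|e|^2$ satisfies the inequality and gives a dominated prior [19].

**Proof:** Fix $m$. Regard $(\log p_e)_{|e|=m}$ as a vector modulo additive constants, and recover the masses of shorter words by summation. The logits $\log(p_{e0}/p_{e1})$, $|e|<m$, are obtained by composing maps $(u,v)\mapsto(\log(e^u+e^v),u-v)$, whose Jacobian has modulus one. With $\alpha_\emptyset=0$, the log-density of this vector is therefore, up to a constant,

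$$\sum_{|e|=m}\alpha_e\log p_e-\sum_{|e|<m}(\alpha_{e0}+\alpha_{e1}-\alpha_e)\log p_e.\tag{21}$$

Each $\log p_e$ in the second sum is a convex Lipschitz function of the vector. So (21) is concave and Lipschitz.

Fix the sample and take $\lambda=\bar\nu_n$. The law of $\sum_{|e|=m}p_e\lambda(\cdot|A_e)$ is a basic log-concave prior. Under its posterior, the integrals of functions $f$ have the joint law of the $\nu_n(f_m)$, where $f_m$ is the $\lambda$-conditional expectation of $f$ given level $m$. Since $\mathbb E|\nu_n(f-f_m)|\le\lambda(|f-f_m|)\to0$, the Pólya tree is log-concave, with posteriors defined at every sample.

Let $h$ depend only on the first $m$ coordinates. Then $T_h$ translates the vector above and leaves the deeper, independent ratios unchanged. By the Lipschitz property, $|\log R_h|\le C_m\|h\|_\infty$, so $h$ is a smooth direction. The same change of variables in (7) gives, for every sample,

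$$|\Lambda_n(h)+n(\mu_n-\bar\nu_n)(h)|\le C_m\|h\|_\infty.$$

Replace $h$ by $th$, divide by $t$ and let $t\downarrow0$. This gives $n|(\mu_n-\bar\nu_n)(h)|\le C_m\|h\|_\infty$, and hence $\Lambda_n(h)=O(1)$. Such functions $h$ are uniformly dense in $C(S)$. So $\bar\nu_n\to\mu$ weakly, and Theorems 2 and 3 apply. ∎

**Failure of the lower bound.** Log-concavity and the Kullback–Leibler condition give the upper bound in Theorem 3. They do not give the lower bound at any prescribed scale.

**Proposition 1** *For every scale there are a basic log-concave prior on a countable set and a law $\mu$ in its Kullback–Leibler support such that, for almost every sample from $\mu$, the MDP fails for $(\nu_n-c_n)/\varepsilon_n$ with every choice of centres $c_n$.*

**Proof:** Let $S=\{+,-\}\cup\{1,2,\dots\}$, with

$$\mu(\pm)=\tfrac14,\quad\mu(k)=2^{-k-1},\qquad\lambda(\pm)=1,\quad\lambda(k)=e^{-3k}.$$

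Put $w(\pm)=\pm u$ and $w(k)=w_k$. Under $\kappa_0$ let $u,w_1,w_2,\dots$ be independent with density $\frac12e^{-|y|}$. Choose increasing integers $n_k\ge\mu(k)^{-3}$ with $\varepsilon_{n_k}\le\mu(k)/k$, and define

$$\kappa(dw)\propto\exp\Big(-\sum_kn_k^2\,(w_k+|u|-k)_+\Big)\kappa_0(dw).$$

The sum is convex, so $\kappa$ is log-concave by (20). It has finitely many non-zero terms $\kappa_0$-almost surely, so $\kappa$ is equivalent to $\kappa_0$.

Consider the event that $u$ is near zero, $w_k$ is near $\log(4\mu(k)/\lambda(k))$ for $k\le K$, and $|w_k|\le k$ for $k>K$. It has positive probability. On it $H(\mu|\nu_w)$ is as small as we wish, once $K$ is large and the neighbourhoods are small. So $\mu$ is in the Kullback–Leibler support.

Write $n=n_k$ and $t=\varepsilon_n$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely for large $k$,

$$|\mu_n(z)-\mu(z)|\le\mu(k)/16,\qquad z\in\{+,-,k\}.$$

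By (14) and the finite entropy of $\mu$, the marginal probability of the sample is eventually at least $e^{-Cn}$. The prior probability of $\{w_k>k+1\}$ is $O(e^{-n^2})$. Its posterior probability is therefore eventually at most $e^{-n^2/2}$.

On $E=\{u>t,\ w_k\le k+1\}$, replace $(u,w_k)$ by $(u-t,w_k+t)$. This does not decrease the prior density. It adds $th$ to $w$, where $h=1_{\{k\}}-1_{\{+\}}+1_{\{-\}}$. On $E$, for large $k$,

$$\nu_w(h)\le\nu_w(k)\le e^{1-2k}\le\mu(k)/16.$$

By Hoeffding's lemma, the log-likelihood increases by

$$n\big[t\mu_n(h)-\log\nu_w(e^{th})\big]\ge nt\left(\tfrac34\mu(k)-\tfrac12t\right)\ge\tfrac12ks_n.$$

So $E$ has posterior probability at most $e^{-ks_n/2}$. The case $u<-t$ is symmetric.

For $f=1_{\{+\}}-1_{\{-\}}$ we have $|\nu_w(f)|\le|u|$. Hence $s_n^{-1}\log\mathbb P(|\nu_n(f)|>\varepsilon_n)\to-\infty$ along $(n_k)$. Whatever $c_n$ is, one of the two events $\{\pm(\nu_n-c_n)(f)>\varepsilon_n\}$ is contained in $\{|\nu_n(f)|>\varepsilon_n\}$. Since $\operatorname{Var}f>0$, this contradicts the lower bound in (3). ∎
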